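# Expand at the Target: A Short Proof of the Coverage Guarantee for Dynamic Budget Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman and Romano introduced DAPRO, a method that calibrates a lower predictive bound on the time to an event in multi-turn LLM interactions while stopping some conversations early. Their main theorem is a finite-sample coverage guarantee whose gap depends on a mean inverse-probability weight. We give a short, self-contained proof of this theorem in its general form. The key step is a second-order Taylor expansion at the target miscoverage level. At that point, the slack in the second moment pays for the Taylor remainder, so Bernstein's inequality is not needed. The argument covers continuous and finite search spaces together. It also removes the lower-order terms from the coverage gap, and we show that the remaining constant cannot be improved.

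## 1 Introduction

Events of interest in a conversation with a language model, such as a jailbreak, may take many turns to appear. An evaluator with a limited budget must therefore stop some conversations before seeing the outcome. Conformalized survival analysis [2, 3, 4] turns such censored data into a *lower predictive bound* (LPB) on the time-to-event of a new prompt.

Feldman and Romano [1] let the decision to stop depend on the conversation so far. They prove that, with probability at least $1-\delta$, the resulting LPB has coverage at least $1-\alpha-\Delta_{\mathrm{FR}}$, where

$$
\Delta_{\mathrm{FR}}=\frac{\log(1/\delta)}{3N}+\sqrt{\frac{\log^2(1/\delta)}{9N^2}+\frac{2(\bar\nu-\alpha^2)\log(1/\delta)}{N}} .
$$

Here $N$ is the calibration size, and $\bar\nu$ bounds the mean weighted error. This is their Theorem 1, stated formally as their Theorems 4 and 5. We prove it by a simpler argument, with the gap

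$$
\Delta:=\sqrt{\frac{2(\bar\nu-\alpha^2)\log(1/\delta)}{N}}\;<\;\Delta_{\mathrm{FR}} . \tag{1}
$$

### 1.1 Our contribution

- **An elementary proof.** We use Taylor's theorem, Markov's inequality and conditioning. No concentration inequality and no lemma of [1] is invoked.
- **Full strength.** We cover DAPRO, the general weighted scheme of [1, Theorem 5], and the finite grids of [1, Remark 2]. The weights may be unbounded, and censoring may depend on the event time.
- **A sharp gap.** The gap (1) improves on $\Delta_{\mathrm{FR}}$ by a term of order $\log(1/\delta)/N$. Its constant $2(\bar\nu-\alpha^2)$ is optimal.

### 1.2 Problem setup

Throughout, we condition on the training data and treat the partition of the calibration set as fixed. All constants may depend on the training data. Averaging over the training data gives the unconditional statements.

Sample $i\in\{1,\dots,N\}$ is a triple $Z_i=(X_i,H_i,T_i)$, consisting of a prompt, its complete uncensored history, and its event time $T_i\in\{1,2,\dots,\infty\}$. The $Z_i$ are i.i.d. The test point is a further copy, independent of all randomness used in calibration. Each calibration sample receives a censoring time $C_i$, and we observe $\tilde T_i=\min(T_i,C_i)$. We write $\mathcal D_{\mathrm{all}}$ for the training and calibration data together with the censoring randomness.

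The indices are partitioned into a fully observed set $\mathcal I_1$ and a deployment set $\mathcal I_2$. In the notation of [1], $\mathcal I_1=\mathcal I_{\mathrm{cal1}}\cup\mathcal I_{\mathrm{crc}}$ and $\mathcal I_2=\mathcal I_{\mathrm{cal2}}$. As in the proof given there, $\mathcal I_2$ is nonempty. We put $\mathcal G=\sigma(Z_i:i\in\mathcal I_1)$.

## 2 Background

**Calibration.** We are given real-valued candidate bounds $\hat f_\tau(x)$ for $0\le\tau\le\tau_{\mathrm{prior}}$. They are non-decreasing in $\tau$, with $\hat f_0=0$, and we write $\hat f_{\mathrm{prior}}=\hat f_{\tau_{\mathrm{prior}}}$. The search space $\mathcal T$ is one of the following:

- a finite subset of $[0,\tau_{\mathrm{prior}}]$ containing $0$;
- the interval $[0,\tau_{\mathrm{prior}}]$, in which case $\hat f_\tau(x)$ is assumed left-continuous in $\tau$.

Given weights $w(i)$, define the true and the weighted observed errors

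$$
A_i(\tau)=\mathbb I\{T_i<\hat f_\tau(X_i)\},\qquad V_i(\tau)=w(i)\,\mathbb I\{T_i<\hat f_\tau(X_i)\le C_i\}.
$$

Replacing $T_i$ by $\tilde T_i$ does not change $V_i(\tau)$. The procedure of [1, 2] returns $\hat L=\hat f_{\hat\tau}$, where

$$
\hat\alpha(\tau)=\frac1N\sum_{i=1}^N V_i(\tau),\qquad
\hat\tau=\sup\Big\{\tau\in\mathcal T:\ \sup_{\tau'\in\mathcal T,\,\tau'\le\tau}\hat\alpha(\tau')\le\alpha\Big\}. \tag{2}
$$

Since $\hat\alpha(0)=0$, the level $\hat\tau$ is well defined.

**DAPRO.** For $i\in\mathcal I_1$, the algorithm sets $C_i=\hat f_{\mathrm{prior}}(X_i)$ and $w(i)=1$. It learns a continuation policy from these samples. How it does so plays no role in the proof.

For $i\in\mathcal I_2$, let $b_i=\min\{T_i,\hat f_{\mathrm{prior}}(X_i)\}$. At each turn $t\le b_i$, the policy gives a probability $P_i(t)$, determined by $\mathcal G$ and the history of sample $i$ so far. Let $R_{i,t}$ be independent uniform variables on $[0,1]$, independent of the data. Turn $t$ is acquired if $R_{i,u}\le P_i(u)$ for every $u\le t$.

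If all turns $t\le b_i$ are acquired, then $C_i=\hat f_{\mathrm{prior}}(X_i)$. Otherwise $C_i$ is the last acquired turn, or $0$ if there is none. The weight is

$$
w(i)=\prod_{1\le t\le b_i}P_i(t)^{-1}.
$$

For a conversation stopped early this weight is latent. The algorithm does not need it, because then $C_i<T_i$ and $V_i(\tau)=0$.

**The existing proof.** The proof in [1, Appendix C.1] introduces an oracle quantile level and perturbs it. It centers the weighted errors at their true mean and applies the one-sided Bernstein bound [5, Proposition 2.14] to each part of the calibration set. It then solves a quadratic equation for the gap and lets the perturbation vanish. Finite grids require a modified argument. Appendix A discusses further related work.

## 3 Proposed proof

The proof has two ingredients. The first bounds the contribution of a single sample. The second passes from a fixed level to the selected level.

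### 3.1 Step I: Expanding at the target level

Suppose a candidate bound miscovers with probability at least $\alpha+\Delta$. We expand its weighted error around $\alpha$. The excess $\Delta$ in the mean then does two jobs: it makes the linear term negative, and it shrinks the quadratic term enough to absorb the remainder.

**Lemma 1 (One sample).** *Let $\alpha,\Delta>0$ and $\sigma^2:=\bar\nu-\alpha^2>0$, and put $s=\Delta/\sigma^2$. If $V\ge0$, $\mathbb E V\ge\alpha+\Delta$ and $\mathbb E V^2\le\bar\nu$, then*

$$
\mathbb E\, e^{s(\alpha-V)}\le 1-\frac{\Delta^2}{2\sigma^2}.
$$

*Proof.* Let $Y=\alpha-V$. Then $Y\le\alpha$, $\mathbb EY\le-\Delta$, and

$$
\mathbb EY^2=\mathbb EV^2-2\alpha\,\mathbb EV+\alpha^2\le\sigma^2-2\alpha\Delta=\sigma^2(1-2s\alpha)\le\sigma^2e^{-s\alpha}.
$$

Both $0$ and $sY$ are at most $s\alpha$, so Taylor's theorem gives $e^{sY}\le1+sY+\tfrac12e^{s\alpha}s^2Y^2$. Hence

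$$
\mathbb Ee^{sY}\le1-s\Delta+\tfrac12s^2\sigma^2=1-\frac{\Delta^2}{2\sigma^2}. \qquad\blacksquare
$$

### 3.2 Step II: From a fixed level to the selected level

The next lemma is the standard fixed-sequence testing argument [9, 10], written so that it needs no oracle level.

**Lemma 2 (Selection).** *For every nonempty Borel set $B\subseteq\mathcal T$,*

$$
\mathbb P(\hat\tau\in B)\;\le\;\sup_{\tau\in B}\mathbb P(\hat\tau\ge\tau)\;\le\;\sup_{\tau\in B}\mathbb P\big(\hat\alpha(\tau)\le\alpha\big).
$$

*Proof.* The set $B$ is covered by a non-decreasing sequence of half-lines $[\tau_k,\infty)$ with $\tau_k\in B$. This gives the first inequality.

For the second, we check that $\hat\alpha(\tau)\le\alpha$ for all $\tau\in\mathcal T$ with $\tau\le\hat\tau$. This is immediate from (2), except when $\mathcal T$ is the interval and $\tau=\hat\tau>0$. In that case it follows from left-continuity of $\hat\alpha$. Indeed, $y\mapsto\mathbb I\{T_i<y\le C_i\}$ is left-continuous, and $\tau\mapsto\hat f_\tau(X_i)$ is non-decreasing and left-continuous. $\blacksquare$

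### 3.3 Theoretical guarantees

**Theorem 1 (Coverage validity of DAPRO).** *Fix $\alpha,\delta\in(0,1)$. In the setting of Sections 1.2 and 2, suppose that the continuation probabilities are almost surely positive. Suppose also that, for a constant $\bar\nu>\alpha^2$,*

$$
\mathbb E\big[w(i)\,A_i(\tau_{\mathrm{prior}})\mid\mathcal G\big]\le\bar\nu\quad\text{a.s., for all } i\in\mathcal I_2. \tag{3}
$$

*Then, with probability at least $1-\delta$ over $\mathcal D_{\mathrm{all}}$,*

$$
\mathbb P\big[T_{\mathrm{test}}\ge\hat L(X_{\mathrm{test}})\mid\mathcal D_{\mathrm{all}}\big]\;\ge\;1-\alpha-\sqrt{\frac{2(\bar\nu-\alpha^2)\log(1/\delta)}{N}} . \tag{4}
$$

By (1), this implies the guarantee of [1]. For this $\Delta$, the bound in Lemma 1 equals $1-\log(1/\delta)/N$, which is at most $\delta^{1/N}$. It remains only to check two moments and multiply $N$ such factors, which we do in Appendix B.1.

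The argument compares with that of [1] as follows.

- **What is kept.** From [1] we take the conditioning on $\mathcal G$, the exponential Markov inequality, and the identity $V_i^2=w(i)V_i$, which is why a mean weight suffices.
- **What is removed.** Lemma 1 replaces Bernstein's bound, the estimates on the exponential series that prove it, and the quadratic equation for the gap. Lemma 2 replaces the oracle level, its boundary case, its perturbation, and the modified argument for grids.

## 4 Discussion and impact statement

The coverage guarantee of DAPRO rests on three properties of the weighted errors: they are nonnegative, they are unbiased, and their second moment is a mean weight. One Taylor expansion turns these properties into the guarantee.

Nonnegativity is essential to Lemma 1. The lemma therefore does not apply as stated to the augmented estimator that [1] uses for upper predictive bounds, which can be negative. That result and the budget guarantees of [1] are separate theorems, and we do not revisit them. The algorithm is unchanged, and its guarantee still requires calibration and test prompts to come from the same distribution.

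## References

[1] S. Feldman and Y. Romano. Spend where it counts: Dynamic budget allocation for multi-turn LLM evaluation. arXiv:2605.06605, 2026.

[2] H. Davidov, S. Feldman, G. Freidkin, and Y. Romano. Calibrated predictive lower bounds on time-to-unsafe-sampling in LLMs. *AISTATS*, 2026. arXiv:2506.13593.

[3] Y. Gui, R. Hore, Z. Ren, and R. F. Barber. Conformalized survival analysis with adaptive cutoffs. *Biometrika*, 2024. arXiv:2211.01227.

[4] E. J. Candès, L. Lei, and Z. Ren. Conformalized survival analysis. *Journal of the Royal Statistical Society, Series B*, 2023. arXiv:2103.09763.

[5] M. J. Wainwright. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

[6] A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics*, 4(1), Article 15, 2003.

[7] I. Pinelis and S. Utev. Exact exponential bounds for sums of independent random variables. *Theory of Probability and Its Applications*, 34, 1989.

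[8] I. Pinelis. Optimal binomial, Poisson, and normal left-tail domination for sums of nonnegative random variables. *Electronic Journal of Probability*, 21, 2016. arXiv:1503.06482.

[9] S. Bates, A. N. Angelopoulos, L. Lei, J. Malik, and M. I. Jordan. Distribution-free, risk-controlling prediction sets. *Journal of the ACM*, 2021. arXiv:2101.02703.

[10] A. N. Angelopoulos, S. Bates, E. J. Candès, M. I. Jordan, and L. Lei. Learn then test: Calibrating predictive algorithms to achieve risk control. arXiv:2110.01052, 2021.

[11] V. Vovk. Conditional validity of inductive conformal predictors. *Asian Conference on Machine Learning*, 2012.

[12] M. Pournaderi. Sharp training-conditional coverage for conformal prediction under covariate shift. arXiv:2609.33456, 2026.

[13] R. Maor Lotan, S. Feldman, and Y. Romano. How efficient is your agent? Online predictive bounds under budget constraints. arXiv:2611.11279, 2026.

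[14] Z. Xu, N. Karampatziakis, and P. Mineiro. Active, anytime-valid risk controlling prediction sets. *NeurIPS*, 2024. arXiv:2406.10490.

## Appendix A. Additional related work

The only earlier proof of the theorem that we know is the one in [1]. It builds on Gui et al. [3] and Davidov et al. [2], whose gaps depend on the largest weight and who assume conditionally independent censoring.

Reducing training-conditional coverage to a test at a fixed level appears in Vovk [11] and in work on risk control [9, 10]. Pournaderi [12] uses this reduction to give a short analysis of self-normalized weighted conformal prediction. The summands there are also centered at the nominal level, but the exponential bounds invoke the inequalities of Hoeffding, Bernstein or Bentkus for bounded weights. The online method of Maor Lotan et al. [13] has a different guarantee, on time-averaged coverage, with a Bernstein-type error term.

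Lemma 1 belongs to the classical theory of lower tails for nonnegative variables. Its closest relative is the inequality of Pinelis and Utev [7], rediscovered by Maurer [6], which follows from the expansion at zero, $e^{-x}\le1-x+x^2/2$ for $x\ge0$. We borrow the idea of a quadratic upper bound from that argument. The expansion at zero gives the gap $\sqrt{2\bar\nu\log(1/\delta)/N}$. This exceeds $\Delta_{\mathrm{FR}}$ for large $N$, so it does not prove the theorem. Expanding at $\alpha$ recovers the term $-\alpha^2$.

Under the hypotheses of Lemma 1, the exponential moment is known to be maximized by a two-point law [8, Theorem 2.4]. The lemma is therefore no stronger than known bounds. Its merit is that it reaches the required closed form directly.

## Appendix B. Theory

### B.1 Coverage rate guarantee

We first record the two properties of DAPRO that the proof uses. The identity in (b) is Proposition 2 of [1], which we reprove.

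**Proposition 1 (Independence and valid weights).** *If the continuation probabilities are almost surely positive, DAPRO satisfies the following.*

*(a) The pairs $(Z_i,C_i)$, $i\in\mathcal I_2$, are mutually independent given $\mathcal G$.*

*(b) For $i\in\mathcal I_2$, the weight $w(i)\in[1,\infty)$ is $\sigma(Z_i,\mathcal G)$-measurable, and $\mathbb E[V_i(\tau)\mid Z_i,\mathcal G]=A_i(\tau)$ a.s. for each $\tau\in\mathcal T$.*

*Proof.* Given $\mathcal G$, the pair $(Z_i,C_i)$ is a function of $Z_i$ and $(R_{i,t})_t$, which proves (a). The range and measurability of $w(i)$ follow from its definition.

If $A_i(\tau)=0$, then $V_i(\tau)=0$. If $A_i(\tau)=1$, then $b_i=T_i$, and $C_i\ge\hat f_\tau(X_i)$ holds exactly when all $T_i$ turns are acquired. Given $(Z_i,\mathcal G)$, this has probability $1/w(i)$. $\blacksquare$

By Proposition 1, Theorem 1 is a special case of the next result, which also implies [1, Theorem 5].

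**Theorem 2 (General coverage validity).** *Fix $\alpha,\delta\in(0,1)$, and let the data, candidate bounds and search space be as in Sections 1.2 and 2. Consider any censoring times and weights with $C_i=\hat f_{\mathrm{prior}}(X_i)$ and $w(i)=1$ for $i\in\mathcal I_1$. Suppose they satisfy (a), (b), and (3) for a constant $\bar\nu>\alpha^2$. Then the LPB defined by (2) satisfies (4) with probability at least $1-\delta$.*

*Proof.* Let $p(\tau)=\mathbb EA_1(\tau)$. The miscoverage of $\hat L$ given $\mathcal D_{\mathrm{all}}$ is $p(\hat\tau)$. With $\Delta$ as in (1), we must therefore show that $\mathbb P(\hat\tau\in B)\le\delta$, where

$$
B=\{\tau\in\mathcal T:p(\tau)>\alpha+\Delta\}.
$$

By Lemma 2, it suffices to show that $\mathbb P(\hat\alpha(\tau)\le\alpha)\le\delta$ for each $\tau\in B$. Fix such a $\tau$ and drop it from the notation.

**Step 1: Two moments.** For $i\in\mathcal I_2$, we have $V_i^2=w(i)V_i$, and $Z_i$ is independent of $\mathcal G$. So (b), (3) and $A_i\le A_i(\tau_{\mathrm{prior}})$ give

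$$
\mathbb E[V_i\mid\mathcal G]=p,\qquad \mathbb E[V_i^2\mid\mathcal G]=\mathbb E[w(i)A_i\mid\mathcal G]\le\bar\nu .
$$

Since $w(i)\ge1$, this also shows that $p\le\bar\nu$. For $i\in\mathcal I_1$ we have $V_i=A_i$, so $\mathbb EV_i=\mathbb EV_i^2=p\le\bar\nu$.

**Step 2: Multiplying the factors.** Put $U_i=e^{s(\alpha-V_i)}$, with $s$ as in Lemma 1. The bound in that lemma is $1-\log(1/\delta)/N\le\delta^{1/N}$. By Step 1, it applies to $\mathbb EU_i$ for $i\in\mathcal I_1$, and to $\mathbb E[U_i\mid\mathcal G]$ for $i\in\mathcal I_2$.

The $U_i$ with $i\in\mathcal I_1$ are independent and $\mathcal G$-measurable, and $\hat\alpha\le\alpha$ implies $\prod_iU_i\ge1$. Markov's inequality and (a) now give

$$
\mathbb P(\hat\alpha\le\alpha)\le\mathbb E\prod_{i=1}^NU_i
=\mathbb E\Big[\prod_{i\in\mathcal I_1}U_i\prod_{i\in\mathcal I_2}\mathbb E[U_i\mid\mathcal G]\Big]
\le\delta^{|\mathcal I_2|/N}\prod_{i\in\mathcal I_1}\mathbb EU_i\le\delta. \qquad\blacksquare
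$$

This completes the proof of the main theorem. Nothing below is needed for it.

**Remark 1 (Continuity).** The informal statement in [1] does not mention continuity in $\tau$, but the formal statements assume it. We weaken it to left-continuity, which cannot be dropped when $\mathcal T$ is an interval. For example, take $T\equiv1$, fully observe every sample, and set $\hat f_\tau=2\cdot\mathbb I\{\tau=\tau_{\mathrm{prior}}\}$. Then $\hat\tau=\tau_{\mathrm{prior}}$, and the coverage is zero for every $N$.

**Remark 2 (Policies updated between conversations).** Suppose conversations are run one after another, with positive continuation probabilities. Let the policy for sample $i$ depend on the $\sigma$-field $\mathcal F_{i-1}$ generated by all earlier samples and draws. If $\mathbb E[w(i)A_i(\tau_{\mathrm{prior}})\mid\mathcal F_{i-1}]\le\bar\nu$ for every $i$, the same guarantee holds.

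Indeed, the calculations in Proposition 1(b) and Step 1 apply with $\mathcal F_{i-1}$ in place of $\mathcal G$. Thus $\mathbb E[U_i\mid\mathcal F_{i-1}]\le\delta^{1/N}$, and successive conditioning gives $\mathbb E\prod_iU_i\le\delta$. This is the usual martingale extension. See [14] for risk control with adaptively queried labels.

### B.2 Sharpness of the coverage gap

**Proposition 2 (Optimal constant).** *Let $\alpha\in(0,1)$, $\bar\nu>\alpha$, and $0<c<2(\bar\nu-\alpha^2)$. Then Theorem 2 fails for some $N$ and $\delta$ if its gap is replaced by $\sqrt{c\log(1/\delta)/N}$.*

*Proof.* Write $\sigma^2=\bar\nu-\alpha^2$, and choose $c'\in(c,2\sigma^2)$. Let $\Phi$ be the standard normal distribution function. Since $\log\Phi(-x/\sigma)\sim-x^2/(2\sigma^2)$ as $x\to\infty$, we can fix $x>0$ with

$$
\Phi(-x/\sigma)>\delta:=e^{-x^2/c'} .
$$

Let $p_N=\alpha+x/\sqrt N$, with $N$ large enough that $p_N<\min(1,\bar\nu)$. Take $\mathcal I_1=\emptyset$, $\mathcal T=\{0,\tau_{\mathrm{prior}}\}$ and $\hat f_\tau=2\tau/\tau_{\mathrm{prior}}$. Let $T_i=1$ with probability $p_N$, and $T_i=2$ otherwise. Independently, let $C_i=2$ with probability $p_N/\bar\nu$, and $C_i=0$ otherwise. With $w(i)=\bar\nu/p_N$, all hypotheses of Theorem 2 hold.

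The variables $V_i(\tau_{\mathrm{prior}})$ are i.i.d. and bounded by $\bar\nu/\alpha$. They have mean $p_N$ and variance $\bar\nu-p_N^2\to\sigma^2$. By the central limit theorem for bounded triangular arrays,

$$
\mathbb P(\hat\tau=\tau_{\mathrm{prior}})=\mathbb P\big(\hat\alpha(\tau_{\mathrm{prior}})\le\alpha\big)\longrightarrow\Phi(-x/\sigma)>\delta .
$$

On this event the miscoverage equals $p_N=\alpha+\sqrt{c'\log(1/\delta)/N}$, which exceeds $\alpha+\sqrt{c\log(1/\delta)/N}$. $\blacksquare$
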